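# Limits of State Aggregation in Stochastic Control with a Distributionally Robust Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the state can be compressed in the problem of Venkatesh, Dave, Faros, and Malikopoulos, where a nominal expected cost is minimized under a bound on the worst-case expected penalty. Our state consists of a plant state and the output of a memoryless monitor. This output affects neither the cost, the penalty, nor the future, so bisimulation would delete it. Suppose that there are $m\ge1$ attack modes, the horizon is $n\ge3$, and the total cost and penalty lie in $[0,1]$. For small $\varepsilon$, we show that preserving both criteria within $\varepsilon$ can require $\Omega(\varepsilon^{-m/2}\log n)$ aggregate states per plant state. If the agent may randomize, this number always suffices, up to a factor polylogarithmic in $1/\varepsilon$. The constants depend only on $m$. If the monitor has memory, the required number can be linear in its number of outputs.

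## I. Introduction

A controller for a cyber-physical system should perform well in regular operation and limit the damage that an attacker can cause. Venkatesh, Dave, Faros, and Malikopoulos [1] model these goals by a nominal objective and a distributionally robust constraint. Their dynamic program (DP) carries a bound on the remaining penalty and, at every step, assigns a new bound to each possible next state. They leave large state spaces to future work.

The standard remedy for a large state space is aggregation. Bisimilar states of a Markov decision process can be merged without loss [2], and approximate information states extend this principle to stochastic [3] and worst-case [4] control. These results concern a single criterion. For constrained problems, McMahan [5] obtains approximation schemes by rounding an auxiliary variable, and Ganguly and Ghosh [6] show that Markov strategies can be suboptimal under robust constraints. Neither result reduces the original state space.

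The closest quantitative results that we know come from information theory. Quantizing a channel with $m+1$ inputs to $N$ outputs loses $\Theta(N^{-2/m})$ mutual information per use in the worst case [7]. Retaining a constant fraction of a small mutual information $I$ can take $\Theta(\log(1/I))$ levels for a binary input [8], and a similar logarithm appears in testing between two distributions [9]. For larger input alphabets, the bound in [8] is a power of the logarithm that grows with the alphabet. These results involve neither a controlled plant nor an attacker who reacts to it. Moreover, adding errors of order $N^{-2/m}$ over $n$ steps would call for $(n/\varepsilon)^{m/2}$ levels.

In this paper, we show that the problem of [1] needs state components that either of its criteria alone would discard, and we measure how much of them it needs. The cost and the penalty are averaged under different distributions. An observation that is likelier under attack is therefore a cheap place to tighten the bound, even if it has no effect on the future.

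We contribute (1) a lower bound of order $\varepsilon^{-m/2}\log n$ for memoryless monitors (Theorem 1), (2) an upper bound for randomizing agents that matches it up to a factor polylogarithmic in $1/\varepsilon$ (Theorem 2), and (3) an example showing that no bound independent of the number of outputs exists for monitors with memory (Theorem 3). In particular, for memoryless monitors, the horizon enters through the first power of $\log n$ for every $m$.

Section II gives the model, and Section III proves the bounds. Section IV contains a small example, and Section V concludes.

## II. Model

The state at time $t=0,\dots,n$ is $X_t=(S_t,Y_t)$, where $S_t\in\mathcal S$ is the *plant state* and $Y_t\in\mathcal Y$ is the *monitor output*. The action is $U_t\in\mathcal U$. All three sets are finite, and $X_0$ is fixed. There are $m+1$ transition functions, indexed by *modes* $j=0,\dots,m$, and mode $0$ is nominal. In mode $j$, action $u$ moves the state from $(s,y)$ to $(s',y')$ with probability
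$$P_{t,j}(s'\mid s,u)\,Q_j(y'). \tag{1}$$
We call $(Q_0,\dots,Q_m)$ a *memoryless monitor*. The costs $c_t(s,u),c_n(s)$ and the penalties $d_t(s,u),d_n(s)$ do not depend on $y$. Adding a clock to the plant state removes the dependence on $t$.

A strategy $\boldsymbol g$ selects $U_t$ from the history, possibly at random. An attack selects the mode at time $t$ after seeing the history and $U_t$. Let $\mathcal J(\boldsymbol g)$ be the expected total cost when mode $0$ is always used. Let $\mathcal L(\boldsymbol g)$ be the largest expected total penalty over all attacks. The problem of [1] is to minimize $\mathcal J(\boldsymbol g)$ subject to $\mathcal L(\boldsymbol g)\le l_0$.

**Remark 1.** We use history-dependent strategies and attacks because the DP of [1] carries a bound from step to step and maximizes over transition functions anew for each value of it. Every deterministic strategy fits that recursion, with its penalty-to-go as the bound, provided that bounds are not truncated at $l_0$. Our lower bounds use a deterministic benchmark. They also hold if attacks may depend only on time and the current state.

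**Assumption 1.** The total cost and the total penalty lie in $[0,1]$ on every trajectory that can occur.

Thus, errors are measured relative to the ranges of the totals.

**Definition 1.** An *aggregation with $N$ labels* is a family of maps $\sigma_t:\mathcal S\times\mathcal Y\to\{1,\dots,N\}$. A *$\sigma$-strategy* is a possibly randomized strategy that uses only the plant states, the labels $\sigma_t(S_t,Y_t)$, and its own actions so far. The aggregation is *$\varepsilon$-accurate* if, for every strategy $\boldsymbol g$, some $\sigma$-strategy $\boldsymbol g'$ satisfies
$$\mathcal J(\boldsymbol g')\le\mathcal J(\boldsymbol g)+\varepsilon,\qquad \mathcal L(\boldsymbol g')\le\mathcal L(\boldsymbol g)+\varepsilon. \tag{2}$$

**Problem 1.** Find the least number $N(m,n,\varepsilon)$ such that every instance satisfying (1) and Assumption 1 has an $\varepsilon$-accurate aggregation with that many labels.

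**Remark 2.** By backward induction, either $\mathcal J$ or $\mathcal L$ alone is minimized by a strategy that ignores the monitor. The value function of [1] does not depend on $y$ either. The dependence lies in the bound function $\lambda_{t+1}(s',y')$ over which that DP minimizes. An aggregation reduces this decision variable to $N|\mathcal S|$ coordinates.

## III. Bounds on the Number of Aggregate States

In this section, we first prove the lower bound. We then construct an aggregation, prove its accuracy, and turn to monitors with memory. The symbols $c_m$ and $C_m$ denote positive constants that depend only on $m$ and may change between occurrences.

### A. Lower bound for Problem 1

**Theorem 1.** *For each $m\ge1$ there is $\varepsilon_m>0$ with the following property. For all $n\ge3$ and $0<\varepsilon\le\varepsilon_m$, some instance satisfying (1) and Assumption 1, with $m+1$ plant states and $O(1/\varepsilon)$ actions, has a deterministic strategy $\boldsymbol g$ for which no $\sigma$-strategy with at most $c_m\varepsilon^{-m/2}\ln n$ labels satisfies (2). Hence,*
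$$N(m,n,\varepsilon)\ge c_m\,\varepsilon^{-m/2}\ln n .$$

*Proof.* Put $k=n-2$, $M=1+\lfloor\log_4k\rfloor$, and $\rho=(3\cdot10^5m\varepsilon)^{1/2}$. Choose $\varepsilon_m$ so that $\rho\le1/4$. We rule out aggregations with $N\le M(2\rho)^{-m}/32$ labels.

*Step 1: the instance.* As in the binary examples of [8], [9], the monitor spreads its information over many scales. Divide $[-1,1]$ into equal intervals of length at most $\rho$, their number being a multiple of four. Let $\Xi$ be the set of their midpoints.

The outputs are the pairs $(i,\xi)\in\{1,\dots,M\}\times\Xi^m$ and one null output. Under $Q_0$, scale $i$ has probability $4^i/(10kM)$, and $\xi$ is uniform. These probabilities sum to less than one, and the null output takes the rest. Set $v(i,\xi)=2^{-i}\xi$, set $v=0$ at the null output, and define
$$Q_j(y)=(1+v_j(y))\,Q_0(y),\qquad j=1,\dots,m.$$
Writing $\mathbb E_0$ for nominal expectation, we have $|v_j|\le1/2$, $\mathbb E_0v_j=0$, and $\mathbb E_0v_j^2\le1/(10k)$. In every mode other than $j$, the coordinate $v_j$ has its nominal distribution.

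The plant has working states $1,\dots,m$ and an absorbing failed state. Actions do not affect its motion. It starts in state $1$, and $S_1$ is uniform on the working states in every mode. At $t=1,\dots,k$, a working plant fails with probability $1/(2k)$ if the mode equals $S_t$, and it cannot fail in any other mode. If it does not fail, its next working state is uniform. Finally, $S_n=S_{n-1}$.

The actions form a grid of mesh at most $\varepsilon$ in $[0,1]$. In a working state, the last action $U=U_{n-1}$ has cost $U^2/2$ and penalty $(1-U)^2/2$. Failure has terminal penalty $1$. All other costs and penalties vanish.

*Step 2: the benchmark.* Let $r_t=1+v_{S_t}(Y_{t+1})$ and $R=\prod_{t=1}^kr_t$. The *reference attack* uses mode $S_t$ at $t=1,\dots,k$ while the plant works, and mode $0$ otherwise. The plant survives it with probability $\pi=(1-1/(2k))^k\ge1/2$. On surviving trajectories, its density relative to the nominal law is $\pi R$. Hence, every strategy satisfies
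$$\mathcal J+\frac{\mathcal L}{\pi}\ \ge\ \frac{1-\pi}{\pi}+\frac12\,\mathbb E_0\big[U^2+R(1-U)^2\big]. \tag{3}$$
Put $f(z)=z/(1+z)$. The bracket is minimized at $U=f(R)$, where it equals $f(R)$. Ignore the grid for now, and let $(J^*,L^*)$ be the values of the strategy $U=f(R)$.

We claim that the reference attack is worst for this strategy. Let $D_t(z)$ be its expected penalty from a working state at time $t$ when $r_1\cdots r_{t-1}=z$. Then
$$D_t(z)=1-\pi_t+\tfrac12\pi_t\,\mathbb E\big[(1+zR')^{-2}\big].$$
Here $\pi_t\ge1/2$ is the remaining survival probability, and $R'$ is the product of the remaining factors, given survival. By symmetry, $D_t$ is the same in all working states. The formula shows that $D_t\le3/4$ and that $r\mapsto D_t(zr)$ is $1$-Lipschitz on $[1/2,3/2]$.

At a time $t\in\{1,\dots,k\}$, a mode other than $S_t$ yields $A_0=\mathbb E_0D_{t+1}(zr_t)$. Mode $S_t$ yields $A_1+(1-A_1)/(2k)$, where $A_1=\mathbb E_0[r_tD_{t+1}(zr_t)]\le3/4$. We have
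$$A_1-A_0=\mathbb E_0\big[(r_t-1)(D_{t+1}(zr_t)-D_{t+1}(z))\big]\ge-\frac1{10k},$$
whereas $(1-A_1)/(2k)\ge1/(8k)$. The modes at times $0$ and $n-1$ have no effect, so backward induction proves the claim. Therefore,
$$J^*+\frac{L^*}{\pi}=\frac{1-\pi}{\pi}+\frac12\,\mathbb E_0f(R). \tag{4}$$
Let $\boldsymbol g$ round $f(R)$ to the grid. Its values are at most $J^*+\varepsilon$ and $L^*+\varepsilon$.

*Step 3: the loss of a $\sigma$-strategy.* Let $\tilde v^{\,t}$ be the nominal conditional mean of $v(Y_{t+1})$ given $S_{t+1}$ and the label at time $t+1$. Put $\tilde r_t=1+\tilde v^{\,t}_{S_t}$. The conditional mean of $R$ given the agent's observations is $\tilde R=\prod_t\tilde r_t$. For a $\sigma$-strategy, the expectation in (3) is thus at least $\mathbb E_0f(\tilde R)$.

With $Z_t=\prod_{\tau<t}r_\tau\prod_{\tau>t}\tilde r_\tau$, we have
$$f(\tilde R)-f(R)=\sum_{t=1}^k\big[f(Z_t\tilde r_t)-f(Z_tr_t)\big].$$
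Condition on the plant trajectory. Then $Z_t$ is independent of $Y_{t+1}$, with mean $1$ and variance at most $e^{1/10}-1<1/8$. So $Z_t\in[1/2,3/2]$ with probability at least $1/2$. On this event, the concave function $r\mapsto f(Z_tr)$ has second derivative at most $-1/70$ on $[1/2,3/2]$. Taylor's formula on the event and Jensen's inequality off it give
$$\mathbb E_0f(\tilde R)-\mathbb E_0f(R)\ge\frac1{280}\sum_{t=1}^k\mathbb E_0(r_t-\tilde r_t)^2=\frac1{280m}\sum_{t=1}^k\mathbb E_0\|v(Y_{t+1})-\tilde v^{\,t}\|_2^2. \tag{5}$$
The equality holds because $S_t$ is uniform and independent of $(S_{t+1},Y_{t+1})$.

*Step 4: counting labels.* Fix $t$ and $S_{t+1}$, so that $\tilde v^{\,t}$ takes at most $N$ values. Call a value $z$ *relevant at scale $i$* if $2^i\|z\|_\infty\in[1/4,2]$. Each value is relevant at no more than four scales. At least $M/2$ scales therefore have at most $8N/M\le(2\rho)^{-m}/4$ relevant values.

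Consider such a scale $i$. At least half of the points $\xi$ satisfy $\|\xi\|_\infty>1/2$. Such a point can be within sup-distance $\rho$ of $2^iz$ only if $z$ is relevant. Each value covers at most a fraction $(2\rho)^m$ of $\Xi^m$ in this way, so at least a quarter of $\Xi^m$ is uncovered. Thus,
$$\mathbb E_0\|v(Y_{t+1})-\tilde v^{\,t}\|_2^2\ge\frac M2\cdot\frac1{10kM}\cdot\frac{\rho^2}4=\frac{\rho^2}{80k}.$$
By (3)–(5), every $\sigma$-strategy has
$$\mathcal J+\mathcal L/\pi-(J^*+L^*/\pi)\ge\frac{\rho^2}{44800\,m}>6\varepsilon .$$
Under (2), the left side would be at most $2\varepsilon+2\varepsilon/\pi\le6\varepsilon$. ∎

### B. Construction of the aggregation

Fix any memoryless monitor. On $\mathcal Y_+=\{y:Q_0(y)>0\}$, define $v_j=Q_j/Q_0-1$ for $j=1,\dots,m$. Every mixture $Q$ of $Q_0,\dots,Q_m$ satisfies $Q/Q_0=1+\langle w,v\rangle$ on $\mathcal Y_+$ for some $w$ with $\|w\|_1\le1$. Let $\phi(z)=\min\{z^2,|z|\}$.

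Rounding each of the $m$ likelihood ratios on a logarithmic scale would cost a factor $(\log n)^m$. We avoid this by peeling off layers according to nominal probability. The coordinates in each layer come from a basis of maximal determinant, also known as a barycentric spanner [10].

**Lemma 1.** *Let $0<\zeta\le1/2$. There are a partition of $\mathcal Y$ into layers $B_1,\dots,B_I\subseteq\mathcal Y_+$ and a remainder $B_*$, and maps $x_i:B_i\to[-1,1]^m$, such that $I\le\lceil\log_2(1/\zeta)\rceil$, $Q_0(B_*)\le\zeta$, and the following holds. For every $w$ with $\|w\|_1\le1$, there are $\beta_i\ge0$ and $\alpha_i\in[-1,1]^m$ with $\langle w,v\rangle=\beta_i\langle\alpha_i,x_i\rangle$ on $B_i$ and*
$$\sum_iQ_0(B_i)\phi(\beta_i)\le4m\sum_{y\in\mathcal Y_+}Q_0(y)\,\phi(\langle w,v(y)\rangle)+\zeta. \tag{6}$$

*Proof.* Start with $\Omega_1=\mathcal Y_+$. For $w\in\mathbb R^m$, let $q_i(w)$ be the least $z\ge0$ such that
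$$Q_0\{y\in\Omega_i:|\langle w,v(y)\rangle|>z\}\le Q_0(\Omega_i)/(2m).$$
Put $\beta_i(w)=\max\{q_i(w),\zeta\|w\|_1\}$. This function is positively homogeneous, and $\{\beta_i\le1\}$ is a compact neighborhood of the origin. Choose $w^1,\dots,w^m$ in this set with the largest absolute determinant. By Cramer's rule, every $w$ equals $\beta_i(w)$ times a combination of these vectors with coefficients in $[-1,1]$.

Define $x_i(y)=(\langle w^j,v(y)\rangle)_{j=1}^m$ and $B_i=\{y\in\Omega_i:\|x_i(y)\|_\infty\le1\}$. A union bound gives $Q_0(B_i)\ge Q_0(\Omega_i)/2$. Continue with $\Omega_{i+1}=\Omega_i\setminus B_i$ until the remaining probability is at most $\zeta$. Put all unused outputs in $B_*$.

Fix $w$ and $z>0$. If $q_i(w)\ge z$, then $Q_0\{|\langle w,v\rangle|\ge z\}\ge Q_0(\Omega_i)/(2m)$. Since $Q_0(\Omega_i)$ at least halves at each step,
$$\sum_{i:\,q_i(w)\ge z}Q_0(\Omega_i)\le4m\,Q_0\{|\langle w,v\rangle|\ge z\}.$$
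Integrating against $d\phi(z)$ and using $\phi(\beta_i)\le\phi(q_i)+\zeta$ proves (6). ∎

Next, we divide each layer into cells. A grid of mesh $\delta$ guarantees only an error of order $\delta$ for threshold decisions. The following partition attains nearly $\delta^2$ with nearly the same number of cells. Its proof is in Appendix A.

**Lemma 2.** *Let $(B,\nu)$ be a finite probability space with $\nu>0$, and let $x:B\to[-1,1]^m$. Let $0<\delta\le1/4$ and $\ell=\ln(1/\delta)$. There is a partition of $B$ into at most $C_m\delta^{-m}\ell$ cells such that*
$$\mathbb E\big[(Z-\tilde Z)\psi(Z)\big]\le\kappa\,\big(\mathbb E\,\psi(Z)^2\big)^{1/2},\qquad\kappa=C_m\delta^2\ell^2, \tag{7}$$
*for every $Z=\langle\alpha,x\rangle$ with $\alpha\in[-1,1]^m$ and every nondecreasing $\psi$. Here $\tilde Z$ is the conditional mean of $Z$ given the cell.*

Apply Lemma 2 to each layer with $\nu=Q_0(\cdot\mid B_i)$, and let $B_*$ be one more cell. This defines an aggregation $\sigma$ of $\mathcal Y$ with at most
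$$C_m\,\delta^{-m}\,\ell\,\ln(1/\zeta) \tag{8}$$
labels. Put $\eta=768m^2\kappa$. From now on, $\delta$ is small enough that $\eta\le e^{-2}$, which also gives $16m\sqrt{m\kappa}\le1/2$.

**Lemma 3.** *Let $Q$ be a mixture of $Q_0,\dots,Q_m$, and put $H^2=\sum_K(\sqrt{Q(K)}-\sqrt{Q_0(K)})^2$, where $K$ ranges over the cells. For all $a,b\ge0$ and $F,G:\mathcal Y\to[0,1]$,*
$$\sum_K\min_{y\in\mathcal Y}\big[aQ_0(K)F(y)+bQ(K)G(y)\big]\le a\,\mathbb E_{Q_0}F+b\,\mathbb E_QG+b\eta\,(\operatorname{Var}_QG+H^2)+(a+b)\zeta. \tag{9}$$

*Proof.* The case $b=0$ is immediate, so let $b>0$. Write $r=Q/Q_0$ on $\mathcal Y_+$, and $\tilde r=Q(K)/Q_0(K)$ on each cell $K\ne B_*$. By Lemma 1, $r=1+\beta_iZ$ on $B_i$, with $Z$ as in Lemma 2.

We first bound $\Psi=\sum_iQ_0(B_i)\phi(\beta_i)$. Taking $\psi(Z)=Z$ in (7) gives $\mathbb E(Z-\tilde Z)^2\le m\kappa$. So the mean of $\phi(r-\tilde r)$ on $B_i$ is at most $\sqrt{m\kappa}\,\phi(\beta_i)$. We also have $\phi(z+z')\le4\phi(z)+4\phi(z')$, and $\phi(z-1)\le6(\sqrt z-1)^2$ for $z\ge0$. The contribution of $B_*$ to $\sum Q_0\,\phi(r-1)$ is at most
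$$Q(B_*)+Q_0(B_*)\le2\big(\sqrt{Q(B_*)}-\sqrt{Q_0(B_*)}\big)^2+3\zeta .$$
Thus, (6) gives $\Psi\le4m(24H^2+4\sqrt{m\kappa}\,\Psi+3\zeta)+\zeta$, and hence
$$\Psi\le192m(H^2+\zeta). \tag{10}$$

Let $\bar G=\mathbb E_QG$ and $\hat G=G+\eta(G-\bar G)^2$. For each $z\ge0$, choose an output $y_z$ minimizing $aF+bz\hat G$. Comparing the minimizers for two values of $z$ shows that $\hat G(y_z)$ is nonincreasing in $z$. Let $F^*(y),G^*(y),\hat G^*(y)$ be the values of $F,G,\hat G$ at $y_{r(y)}$.

For $K\ne B_*$, bound the minimum in (9) by the average over the candidates $y_{r(y)}$, $y\in K$, with weights $Q_0(y)/Q_0(K)$. This average is
$$\sum_{y\in K}Q_0(y)\big[aF^*+br\hat G^*\big]+b\sum_{y\in K}Q_0(y)\big[(r-\tilde r)(\bar G-\hat G^*)-\eta\tilde r(G^*-\bar G)^2\big], \tag{11}$$
where we used $\sum_{y\in K}Q_0(y)(r-\tilde r)=0$. The first sum is at most $\sum_{y\in K}[aQ_0(y)F(y)+bQ(y)\hat G(y)]$.

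We average the second bracket over a layer $B_i$. Let $\omega^2\le1$ be the mean of $(G^*-\bar G)^2$ there. The function $\bar G-\hat G^*$ is nondecreasing in $Z$, and its absolute value is at most $2|G^*-\bar G|$. By (7), the first term of the bracket has mean at most $2\kappa\beta_i\omega$. There are two cases.

- If $\beta_i\le1/(2m)$, then $\tilde r\ge1/2$. The bracket has mean at most $2\kappa\beta_i\omega-\eta\omega^2/2\le\kappa\beta_i^2=\kappa\phi(\beta_i)$.
- Otherwise, its mean is at most $2\kappa\beta_i\le4m\kappa\phi(\beta_i)$.

By (10), the second terms of (11) add up to at most $4m\kappa b\Psi\le b\eta(H^2+\zeta)$.

For $B_*$, choose an output minimizing $G$. It contributes at most $a\zeta+b\sum_{y\in B_*}Q(y)\hat G(y)$. Adding all contributions and using $\mathbb E_Q\hat G=\mathbb E_QG+\eta\operatorname{Var}_QG$ proves (9). ∎

### C. Upper bound for Problem 1

The main error in (9) is proportional to a variance and to the evidence about the attack. We pay for each with a bounded potential, so this error does not accumulate with $n$. A quadratic potential like $T$ below is used for a different purpose in [11].

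**Theorem 2.** *Let $m\ge1$, $n\ge3$, and $0<\varepsilon\le1/3$. Every memoryless monitor has an aggregation, depending on $y$ alone, with at most*
$$C_m\,\varepsilon^{-m/2}\,\big(\ln(1/\varepsilon)\big)^{3m/2+2}\,\ln n$$
*labels that is $\varepsilon$-accurate, with randomized $\sigma$-strategies, for every plant of horizon $n$ satisfying (1) and Assumption 1.*

*Proof.* Use the aggregation above with $\zeta=\eta/n$. Define
$$T(z)=z+4\eta z(1-z),\qquad\gamma=\frac1{\ln(1/\eta)}\le\frac12,\qquad\Lambda=\frac{e\eta}{\gamma}.$$
The map $T:[0,1]\to[0,1]$ is increasing, concave, and $2$-Lipschitz, and $z\le T(z)\le z+\eta$.

Let $h=(s_0,u_0,\dots,s_t)$ be a plant history that can occur. A continuation strategy from $h$ has a nominal cost $J$ and a worst-case penalty $L$, in which we include the amounts already incurred. If its first action is $u$, then
$$J=\sum_{s',y}P_0(s')Q_0(y)J_{s',y},\qquad L=\max_j\sum_{s',y}P_j(s')Q_j(y)L_{s',y}. \tag{12}$$
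Here $P_j=P_{t,j}(\cdot\mid s_t,u)$, and $(J_{s',y},L_{s',y})$ are the values after the next observation. A random first action averages these pairs over $u$.

Let $\mathcal R(h)\subseteq[0,1]^2$ consist of the pairs that are coordinatewise at least the values of some $\sigma$-continuation. This set is compact. It is also convex, because a lottery between two strategies has the average cost and at most the average worst-case penalty. Let $W(h;a,b)$ be the minimum of $aJ'+bL'$ over $(J',L')\in\mathcal R(h)$.

We prove by backward induction that every unrestricted continuation satisfies, for all $a,b\ge0$,
$$W(h;a,b)\le aJ+bT(L)+\Lambda a^\gamma b^{1-\gamma}+\eta b+(n-t)\zeta(a+b). \tag{13}$$
This holds at $t=n$. For $t<n$, concavity of $T$ lets us assume that the first action is a fixed $u$.

A $\sigma$-continuation may play $u$ and then select any pair in $\mathcal R(h,u,s')$ for each next plant state $s'$ and cell $K$. By (12) and the minimax theorem, there is a distribution $\theta$ on the modes such that
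$$W(h;a,b)\le\sum_{s'}\sum_KW\big((h,u,s');\,a'Q_0(K),\,b'Q(K)\big). \tag{14}$$
For each $s'$, we have written $a'=aP_0(s')$ and $b'=b\sum_j\theta_jP_j(s')$. The mixture $Q$ has weights proportional to $\theta_jP_j(s')$, and we take $Q=Q_0$ if they all vanish.

Fix $s'$, and put $\bar J=\mathbb E_{Q_0}J_{s',Y}$ and $\bar L=\mathbb E_QL_{s',Y}$. We claim that the inner sum in (14) is at most
$$a'\bar J+b'T(\bar L)+\Lambda(a')^\gamma(b')^{1-\gamma}+\eta b'+(n-t)\zeta(a'+b'). \tag{15}$$

Suppose first that $a'\le\eta b'$. By backward induction in (12), some continuation of minimum penalty ignores the monitor. Its penalty is at most $\bar L$, and its cost is at most $1$. Using it in every cell bounds the inner sum by $a'+b'\bar L$, which is at most (15).

Suppose next that $a'>\eta b'$. In each cell, apply the induction hypothesis to the best of the continuations indexed by $y\in\mathcal Y$. Then apply Lemma 3 with $F(y)=J_{s',y}$ and $G(y)=T(L_{s',y})$. The variance term is absorbed because
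$$\mathbb E_QG+\eta\operatorname{Var}_QG\le\mathbb E_QT(L_{s',Y})+4\eta\operatorname{Var}_QL_{s',Y}=T(\bar L).$$
For the term $b'\eta H^2$, the inequality $p^\gamma q^{1-\gamma}\le2\gamma\sqrt{pq}+(1-2\gamma)q$ gives
$$\sum_KQ_0(K)^\gamma Q(K)^{1-\gamma}\le1-\gamma H^2 .$$
Since $(a')^\gamma(b')^{1-\gamma}\ge\eta^\gamma b'=b'/e$, it follows that
$$\Lambda\sum_K\big(a'Q_0(K)\big)^\gamma\big(b'Q(K)\big)^{1-\gamma}+b'\eta H^2\le\Lambda(a')^\gamma(b')^{1-\gamma}.$$
This proves the claim.

Now sum (15) over $s'$. By (12), $\sum a'\bar J=aJ$. Concavity and monotonicity of $T$, together with (12), give $\sum b'T(\bar L)\le bT(L)$. Hölder's inequality gives $\sum(a')^\gamma(b')^{1-\gamma}\le a^\gamma b^{1-\gamma}$. This proves (13).

At $t=0$, we obtain $W(s_0;a,b)\le a(J+\varepsilon')+b(L+\varepsilon')$ for all $a,b\ge0$, where $\varepsilon'=\Lambda+3\eta\le C_m\delta^2\ell^3$. By the separating hyperplane theorem, $\mathcal R(s_0)$ contains a pair that is coordinatewise at most $(J+\varepsilon',L+\varepsilon')$. Choose $\delta=c_m\varepsilon^{1/2}(\ln(1/\varepsilon))^{-3/2}$ with $c_m$ small. Then $\varepsilon'\le\varepsilon$, and (8) gives the stated number of labels. ∎

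Theorems 1 and 2 show that $N(m,n,\varepsilon)=\varepsilon^{-m/2+o(1)}\ln n$ for fixed $m$ as $\varepsilon\to0$, uniformly in $n\ge3$.

**Remark 3.** The constraint can be met exactly when it has slack. Suppose that $\mathcal L(\boldsymbol g)\le l_0$ and that the minimum penalty is at most $l_0-\xi$, with $\xi>0$. With probability $\varepsilon/(\varepsilon+\xi)$, replace $\boldsymbol g'$ in (2) by a minimum-penalty strategy that ignores the monitor. The result is feasible and costs at most $\mathcal J(\boldsymbol g)+\varepsilon+\varepsilon/\xi$.

### D. Monitors with memory

Now replace $Q_j(y')$ in (1) by $Q_j(y'\mid y)$. States with the same time and plant state remain bisimilar in every mode, but Theorem 2 fails.

**Theorem 3.** *Let $0<\varepsilon<1/6$, and let $k$ be sufficiently large. There is an instance satisfying Assumption 1 with $m=1$, $n=3$, two plant states, two actions, and a monitor with memory and $2k$ outputs, with the following property. A deterministic strategy attains $\mathcal J=0$ and $\mathcal L=1/2$, while every $\sigma$-strategy with at most $\varepsilon k/2$ labels and $\mathcal L\le1/2+\varepsilon$ has $\mathcal J\ge1-5\varepsilon$.*

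*Proof.* The plant starts in a working state. It fails with probability $1/2$ if mode $1$ is used at $t=1$, and it does not change otherwise. Failure has terminal penalty $1$. At $t=2$, a working plant is either *protected*, with cost $1$ and penalty $0$, or *exposed*, with cost $0$ and penalty $1/2$. All other costs and penalties vanish.

Let $\Gamma\in\{\pm1\}^{k\times k}$ and $\mathcal Y=\{1,\dots,k\}\times\{\pm1\}$. In mode $j$, the output after $(i,\pm1)$ is $(i',(-1)^j\Gamma_{ii'})$, with $i'$ uniform. The pair $(Y_1,Y_2)$ reveals the mode at $t=1$. Protecting exactly when this mode is $1$ gives $\mathcal J=0$ and $\mathcal L=1/2$.

Consider attacks that use mode $0$ at $t=0$. The first label is then a function $\sigma_1(i)$ of the index of $Y_1$. A $\sigma$-strategy exposes a working plant with a probability $p$ that depends on the two labels. Let $p_j$ be its mean when mode $j$ is used at $t=1$. Then
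$$p_0-p_1=\frac1{k^2}\sum_{i,i'}\Gamma_{ii'}\big[p(\sigma_1(i),\sigma_2(i',1))-p(\sigma_1(i),\sigma_2(i',-1))\big].$$
This expression is linear in $p$, so it suffices to bound it for $\{0,1\}$-valued $p$.

With $N=\lfloor\varepsilon k/2\rfloor$, there are at most $N^{3k}2^{N^2}$ triples $(\sigma_1,\sigma_2,p)$. For a uniformly random $\Gamma$, Hoeffding's inequality shows that each triple gives $p_0-p_1>\varepsilon$ with probability at most $e^{-\varepsilon^2k^2/2}$. For large $k$, some $\Gamma$ therefore has $p_0-p_1\le\varepsilon$ for all triples. The constraint gives $1/2+p_1/4\le1/2+\varepsilon$. Hence $p_0\le5\varepsilon$, and $\mathcal J=1-p_0\ge1-5\varepsilon$. ∎

## IV. Numerical Example

We illustrate the loss from aggregation on the plant of Theorem 3, with the memoryless monitor $Q_0=(0.6,0.3,0.1)$ and $Q_1=(0.1,0.3,0.6)$. The problem is to minimize $1-p_0$ subject to $1/2+p_1/4\le l_0$. The optimal strategy exposes the plant on cells in increasing order of $Q_1(K)/Q_0(K)$, randomizing on the last one. The optimal costs are as follows.

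| Cells | $l_0=0.525$ | $l_0=0.6$ |
|---|---|---|
| $\{1\},\{2\},\{3\}$ | $0.4$ | $0.1$ |
| $\{1\},\{2,3\}$ | $0.4$ | $4/15$ |
| $\{1,2\},\{3\}$ | $0.775$ | $0.1$ |
| $\{1,3\},\{2\}$, or a single cell | $0.9$ | $0.6$ |

The three outputs are bisimilar, yet merging them multiplies the cost by six at $l_0=0.6$. No aggregation with two labels preserves the optimum for both bounds.

## V. Conclusion

We determined how far a memoryless monitor can be aggregated in the problem of [1]. For fixed $m$, small $\varepsilon$, normalized totals, and randomizing agents, the worst-case number of labels is $\varepsilon^{-m/2}\log n$, up to a factor polylogarithmic in $1/\varepsilon$. For monitors with memory, even bisimilar states may admit no more than a constant-factor reduction. We have not removed the polylogarithmic factor, and our upper bound does not cover agents that must remain deterministic after aggregation.

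## Appendix A - Proof of Lemma 2

We combine the reweighting method of Chazelle and Welzl [12] with Minty's parametrization of monotone maps [13]. Related partitions are used to approximate convex bodies [14] and zonoids [15].

A *test* is a pair $\tau=(\alpha,E)$, where $\alpha\in[-1,1]^m$ and $E=\{Z>z\}$ for $Z=\langle\alpha,x\rangle$ and some real $z$. Its error on a cell $K$ is
$$e_\tau(K)=\mathbb E\big[(Z-\tilde Z)\mathbf 1_{E\cap K}\big]=\frac1{2\nu(K)}\sum_{y,y'\in K}\nu(y)\nu(y')\big(Z(y)-Z(y')\big)\big(\mathbf 1_E(y)-\mathbf 1_E(y')\big). \tag{16}$$
This error is nonnegative, and it vanishes unless $E$ splits $K$. It is at most $\nu(E\cap K)$ times the range of $Z$ on $K$. In particular, $e_\tau=\sum_Ke_\tau(K)\le2m\,\nu(E)$. We first find a partition for which every test satisfies
$$e_\tau\le C_m\,\delta^2\ell\,\sqrt{\nu(E)}. \tag{17}$$

*The case $m=1$.* Group the points $y$ by the integer parts of
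$$x(y)/\delta,\qquad\sqrt{\nu\{x>x(y)\}}\big/\delta,\qquad\sqrt{\nu\{x<x(y)\}}\big/\delta .$$
All three are monotone in $x(y)$, so the cells are $O(1/\delta)$ intervals. A test splits at most one cell $K$. For that cell, the second or third quantity gives $\sqrt{\nu(E)}-\sqrt{\nu(E\setminus K)}\le\delta$. Hence $\nu(E\cap K)\le2\delta\sqrt{\nu(E)}$. The range of $Z$ on $K$ is at most $\delta$, which proves (17).

*The case $m\ge2$.* Tests with $\nu(E)\le\delta^4$ satisfy (17) for every partition. For the others, we use Haussler's bound [16]: in a family of sets of VC dimension $d$, at most $e(d+1)(2e/z)^d$ sets can have all pairwise symmetric differences of probability at least $z$. Half-spaces in $\mathbb R^m$ have VC dimension $m+1$.

Combining this bound with a grid for $\alpha$, we obtain a set $\mathcal T$ of tests with $\nu(E)>\delta^4$ such that $\ln|\mathcal T|\le C_m\ell$. Every test $\tau=(\alpha,E)$ with $\nu(E)>\delta^4$ has a representative $\tau'=(\alpha',E')\in\mathcal T$ with $\|\alpha-\alpha'\|_\infty\le\delta^4$ and $\nu(E\triangle E')\le\delta^4$. Then $\nu(E')\le2\nu(E)$ and
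$$|e_\tau-e_{\tau'}|\le4m\delta^4\le4m\delta^2\sqrt{\nu(E)}.$$
It therefore suffices to prove (17) on $\mathcal T$.

We select cells one at a time. The *load* of a test is the sum of $e_\tau(K)/(m\delta^2\sqrt{\nu(E)})$ over the cells selected so far. Let the weights $w_\tau$, $\tau\in\mathcal T$, sum to one and be proportional to $2^{\mathrm{load}(\tau)}$. Let $\Omega$ be the set of unassigned points, and suppose that $\mu=\nu(\Omega)>\delta^4$. Define
$$A(y)=\sqrt\mu\sum_{\tau=(\alpha,E)\in\mathcal T}w_\tau\,\frac{\mathbf 1_E(y)}{\sqrt{\nu(E)}}\,\alpha .$$
Each summand is monotone, so $\langle x(y)-x(y'),A(y)-A(y')\rangle\ge0$ for all $y,y'$.

Since $\nu(\Omega\cap E)\le\sqrt{\mu\,\nu(E)}$, we have $\sum_{y\in\Omega}\nu(y)\|A(y)\|_\infty\le\mu$. Thus $x+A\in[-3,3]^m$ on a part of $\Omega$ of probability at least $\mu/2$. Divide $[-3,3]^m$ into $M=\lceil6/\delta\rceil^m$ equal cubes. One cube receives probability at least $\mu/(2M)$ from $\Omega$. Among its points, choose a cell $K$ with $\nu(K)\ge\mu/(2M)$ that either is a singleton or has $\nu(K)\le\mu/M$.

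For two points of $K$, the differences satisfy $\|\Delta x+\Delta A\|_2^2\le m\delta^2$. By monotonicity,
$$\|\Delta x\|_2\le\sqrt m\,\delta,\qquad\langle\Delta x,\Delta A\rangle\le m\delta^2/2 .$$
A singleton adds no load. Otherwise, the first inequality shows that each load grows by at most $\sqrt{\nu(K)}/\delta\le M^{-1/2}/\delta\le1$, where we used $m\ge2$. By (16) and the second inequality, the $w$-weighted mean of the increments is at most
$$\frac{\nu(K)}{4\sqrt\mu}\le\frac12\Big(\sqrt\mu-\sqrt{\mu-\nu(K)}\Big).$$
These bounds telescope. Since $2^z\le1+z$ on $[0,1]$, the sum $\sum_\tau2^{\mathrm{load}(\tau)}$ never exceeds $e^{1/2}|\mathcal T|$. All loads are therefore at most $C_m\ell$.

After at most $\lceil8M\ell\rceil$ steps, we have $\mu\le\delta^4$. The remaining points form one cell, whose error is at most $2m\,\nu(\Omega\cap E)\le2m\delta^2\sqrt{\nu(E)}$. This proves (17) with the required number of cells.

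*From tests to monotone functions.* Let $\omega^2=\mathbb E\,\psi(Z)^2$, which we may assume is positive. Write
$$\psi(Z)=\int_0^\infty\big(\mathbf 1\{\psi(Z)>z\}-\mathbf 1\{\psi(Z)<-z\}\big)\,dz .$$
Since $B$ is finite, both $(\alpha,\{\psi(Z)>z\})$ and $(-\alpha,\{\psi(Z)<-z\})$ are tests. Each set has probability at most $\min\{1,\omega^2/z^2\}$. Use (17) for $z\le\omega/\delta^2$ and $e_\tau\le2m\,\nu(E)$ for larger $z$. This gives
$$\mathbb E\big[(Z-\tilde Z)\psi(Z)\big]\le2C_m\delta^2\ell\,(1+2\ell)\,\omega+4m\delta^2\omega,$$
which proves (7). ∎
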